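# Stable Sets of Semi-Infinite Assignment and Transportation Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Von Neumann–Morgenstern stable sets are studied for assignment games with finitely many suppliers, at most countably many demanders and bounded rewards. It is shown that every such game has a stable set, even when no optimal assignment exists. All stable sets of these games are characterized as the minimal members of an explicit family of lattices. Existence does not carry over to transportation games: a game is constructed in which all demands equal one, all supplies are at most two, and there is no stable set.

*Journal of Economic Literature Classification Number:* C71, C78.

*2020 Mathematics Subject Classification Number:* 91A12, 91B68, 90C08.

*Keywords:* cooperative games, assignment situations, transportation situations, stable sets, many-to-one markets.

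## 1 Introduction

The first solution concept for cooperative games was the stable set of von Neumann and Morgenstern (1944). Lucas (1969) proved that a game may have no stable set, and Shapley and Shubik (1969) showed that this can happen in a market. For the finite assignment games of Shapley and Shubik (1972), existence remained open until Núñez and Rafels (2013) proved that each optimal matching supports a stable set without payments to third parties. They also showed that all stable sets of these games are lattices. Stable sets that are monotone curves occur in the glove markets of Shapley (1959) and the one-seller markets of Bednay (2014). Bednay (2016) gives a criterion for stability in finite assignment games in which connectedness plays a central role. For finite marriage markets see Ehlers (2007) and Wako (2010), and for job matching, with outcomes in place of imputations, see Karmokar and Mishra (2026).

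Work on infinite assignment games has concentrated on the core. Llorca, Tijs and Timmer (1999) prove that it is nonempty when one side of the market is finite and the rewards are bounded. Sánchez-Soriano, Llorca, Tijs and Timmer (2000) extend this result to semi-infinite transportation games by splitting every agent into agents of unit size.

In this paper we settle both existence questions for stable sets. First, every semi-infinite assignment game with bounded rewards has a stable set. The finite construction is not available here, because there may be no optimal matching. In that case every stable set has to pay infinitely many demanders. We obtain existence from a description of all stable sets, which applies to finite games as well. Second, the step from assignment to transportation fails. We give a transportation game without a stable set in which all demands equal one and all supplies are at most two. In other words, existence already fails in a finite labor market with additive profits where no firm can hire more than two workers.

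Section 2 contains the definitions. Section 3 treats assignment games, and section 4 presents the transportation game. In the last section we show by an example that the main theorem of section 3 needs one side of the market to be finite.

## 2 Transportation games and stable sets

A *transportation problem* has a finite nonempty set $P$ of suppliers and a finite or countably infinite set $Q$ of demanders. The supplies $s_i$ and demands $d_j$ are positive integers. The profits $t_{ij}$ per unit are nonnegative and bounded from above. The problem is *semi-infinite* if $Q$ is infinite.

Let $N=P\cup Q$. A *plan* for a coalition $S\subset N$ ships integer amounts from the suppliers in $S$ to the demanders in $S$, within their supplies and demands. The worth $w(S)$ is the supremum of the profits of these plans, and $(N,w)$ is the *transportation game*. We write $v=w(N)$, which is finite, and $x(S)=\sum_{k\in S}x_k$. Put

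$$X=\{x\in\mathbb R_+^N: x(N)\le v\},\qquad I=\{x\in X: x(N)=v\}.$$

The elements of $I$ are the *imputations*. We use the topology of coordinatewise convergence, in which $X$ is compact.

For $x,y\in X$, we say that $x$ *dominates* $y$ through a nonempty coalition $S$, finite or infinite, if $x_k>y_k$ for all $k\in S$ and $x(S)\le w(S)$. A set $V\subset I$ is a *stable set* if it consists precisely of those imputations that no element of $V$ dominates. The *core* consists of the imputations $y$ with $y(S)\ge w(S)$ for all $S$. Its elements are undominated, so they belong to every stable set.

From now on all demands equal one. A *star* is a coalition $\{i\}\cup J$ with $i\in P$, $J\subset Q$, $1\le|J|\le s_i$ and $t_{ij}>0$ for all $j\in J$. Its worth is $\sum_{j\in J}t_{ij}$.

**Lemma 1** *Let all demands equal one and let $x,y\in X$. If $x$ dominates $y$, then it does so through a star.*

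**Proof.** Let $x$ dominate $y$ through $S$, so that $x$ is positive on $S$. Suppose that $x$ gives every star in $S$ more than its worth. After removing shipments with zero profit, a plan for $S$ is a disjoint union of stars.

If $S$ is finite, it has an optimal plan, and hence $w(S)<x(S)$. If $S$ is infinite, fix $1+\sum_{i\in P}s_i$ demanders in $S$, and let $\delta>0$ be the least of their payoffs in $x$. Every plan omits one of them, so $w(S)\le x(S)-\delta$. Both cases contradict $x(S)\le w(S)$. □

## 3 Semi-infinite assignment games

An *assignment game* is a transportation game in which all supplies and demands equal one. As is customary, we then write $M$ for the suppliers, $W$ for the demanders and $a_{ij}$ for the rewards. Throughout this section $M$ is finite, $W$ is finite or countably infinite, and the rewards are bounded. By lemma 1, only domination through pairs $\{i,j\}$ with $i\in M$ and $j\in W$ has to be considered.

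Write $x\preceq y$ if $x_i\le y_i$ for all $i\in M$ and $x_j\ge y_j$ for all $j\in W$. The join $x\vee y$ takes maxima on $M$ and minima on $W$, and the meet $x\wedge y$ does the opposite. Two comparable imputations that give the same total to $M$ are equal.

A *path* is a family of imputations $\gamma(t)$, $0\le t\le v$, that is increasing for $\preceq$ and satisfies $\sum_{i\in M}\gamma_i(t)=t$. Each coordinate of a path is 1-Lipschitz in $t$. The suppliers receive nothing at $\gamma(0)$, and the demanders receive nothing at $\gamma(v)$.

A *threat* is a tuple $(i,j,\alpha,\beta)$ with $i\in M$, $j\in W$, $\alpha,\beta>0$ and $\alpha+\beta\le a_{ij}$. A vector $x$ *meets* this threat if

$$x_i\ge\alpha\quad\text{or}\quad x_j\ge\beta,$$

and *fails* it otherwise. For a set $F$ of threats, let $K(F)$ be the compact set of all $x\in X$ that meet every threat in $F$. We call $K(F)$ a *frame* if $K(F)\subset I$ and $K(F)$ contains a path. Thus the threats cannot be met with less than $v$, but the amount $v$ can be moved gradually from the demanders to the suppliers while they are met.

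We will show that the stable sets are the frames that are minimal for inclusion. The following example illustrates these notions.

**Example 2** Let $M=\{0\}$, $W=\{1,2,\dots\}$ and $a_{0j}=b_j$, where $b_j=1-2^{-j}$ for $j\ge0$. Then $v=1$, and there is no optimal plan. In the game with only the first $n$ demanders, the divisions of $b_n$ between the supplier and demander $n$ form a stable set. As $n$ grows, these divisions converge to the vectors $(t;0,0,\dots)$, of which only one is an imputation.

Consider instead the threats $(0,j,\alpha,b_j-\alpha)$ with $b_{j-1}<\alpha<b_j$. A vector $x\in X$ meets them if and only if each $x_j$ is at least the length of $[b_{j-1},b_j]\cap[x_0,\infty)$. These lengths add up to $1-x_0$, so equality holds for all $j$. We obtain a frame that consists of a single path and is therefore minimal.

The same construction gives a frame in general, although not necessarily a minimal one.

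**Lemma 3** *There exists a frame.*

**Proof.** If $v=0$, take $K(\emptyset)=\{0\}$. Otherwise take a sequence of plans whose profits tend to $v$. After passing to a subsequence, the reward of the pair containing supplier $i$ (zero if $i$ is unassigned) converges to some $\lambda_i$, and $\sum_{i\in M}\lambda_i=v$. We may also assume that each $i$ with $\lambda_i>0$ has either the same partner in all plans or a different partner in each plan.

In the first case put $b_{i0}=0$ and $b_{i1}=\lambda_i$, and call the partner $j(i,1)$. In the second case put $b_{ir}=\lambda_i(1-2^{-r})$ for $r\ge0$, and for every $r\ge1$ choose a demander $j(i,r)$ whose reward with $i$ is at least $b_{ir}$. Each of these choices has infinitely many candidates, so all demanders $j(i,r)$ can be taken distinct.

Let $F$ consist of the threats $(i,j(i,r),\alpha,b_{ir}-\alpha)$ with $b_{i,r-1}<\alpha<b_{ir}$. Let $\ell_{ir}(\xi)$ be the length of $[b_{i,r-1},b_{ir}]\cap[\xi,\infty)$. A vector $x\in X$ meets all threats in $F$ if and only if $x_{j(i,r)}\ge\ell_{ir}(x_i)$ for all $i$ and $r$. Since $\sum_r\ell_{ir}(x_i)=\max\{\lambda_i-x_i,0\}$, such a vector has $x(N)\ge v$. Hence $K(F)\subset I$.

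A path in $K(F)$ is obtained by giving $\lambda_it/v$ to supplier $i$, giving $\ell_{ir}(\lambda_it/v)$ to demander $j(i,r)$, and giving nothing to the other demanders. □

The next lemma extends to frames the lattice property that Núñez and Rafels (2013) found for stable sets of finite games.

**Lemma 4** *Let $K=K(F)$ be contained in $I$.*

1. *The set $K$ is closed under $\vee$ and $\wedge$. Every nonempty compact sublattice of $K$ has a greatest and a least element.*
2. *If $K$ contains a path $\gamma$, then every $x\in K$ satisfies $\gamma(0)\preceq x\preceq\gamma(v)$ and lies on a path in $K$.*

**Proof.** Let $x,y\in K$ and $(i,j,\alpha,\beta)\in F$. If $\max\{x_i,y_i\}<\alpha$, then $\min\{x_j,y_j\}\ge\beta$. So $x\vee y$ meets all threats in $F$, and by symmetry so does $x\wedge y$. The totals of these two vectors add up to $2v$. One of them therefore lies in $X$, hence in $K$, and has total $v$. Then the other one has total $v$ and lies in $K$ too.

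In a nonempty compact sublattice $L$, the closed sets $\{z\in L:z\succeq x\}$, $x\in L$, have the finite intersection property. This gives a greatest element, and a least one is found in the same way.

For part 2, the imputations $x\wedge\gamma(0)$ and $\gamma(0)$ are comparable and give nothing to $M$, so they are equal. Likewise $x\vee\gamma(v)=\gamma(v)$. The points $x\wedge\gamma(t)$ and $x\vee\gamma(t)$, $0\le t\le v$, form a chain in $K$ that contains $x$. By continuity, the total of $M$ takes every value in $[0,v]$ on this chain. Parametrized by that total, the chain is a path. □

The following lemma deals with sequences of threats that do not stay among finitely many demanders.

**Lemma 5** *Let $K=K(F)$ be a frame, $y\in X$, $i\in M$ and $\eta>0$. Suppose that for infinitely many demanders $j$ there is a threat $(i,j,\alpha,\beta)\in F$ with $\alpha\ge y_i+\eta$ and $\beta>y_j$. Then an element of $K$ dominates $y$.*

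**Proof.** Let $\gamma$ be a path in $K$. Since $\gamma(v)$ meets these threats and gives nothing to $W$, we have $\gamma_i(v)\ge y_i+\eta$. So some point $x$ of the path has $x_i=y_i+\eta/2$. This point meets the threats as well, and therefore $x_j>y_j$ for all the demanders in question. Because $x$ is summable, one of them has $x_j\le\eta/2$. For this demander, $x_i+x_j\le y_i+\eta\le a_{ij}$. □

**Lemma 6** *Let $K=K(F)$ be a frame. Every $y\in X$ with $y(N)<v$ is dominated by an element of $K$.*

**Proof.** Let $\gamma$ be a path in $K$. As $N$ is countable, there is a $y'\in X$ with $y'(N)<v$ and $y'_k>y_k$ for all $k$. For $r\le t$ define

$$z^{r,t}=\gamma(r)\vee(y'\wedge\gamma(t)),\qquad \Delta(r,t)=z^{r,t}(N)-v.$$

Coordinate $k$ of $z^{r,t}$ is the point nearest to $y'_k$ in the interval with endpoints $\gamma_k(r)$ and $\gamma_k(t)$. For $r\le h\le t$ it follows that $z^{r,h}+z^{h,t}=z^{r,t}+\gamma(h)$, and so

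$$\Delta(r,t)=\Delta(r,h)+\Delta(h,t).$$

Moreover, $z^{0,v}_k\le y'_k$ for all $k$, so $\Delta(0,v)<0$. Repeated bisection gives intervals $[r_n,t_n]$ that shrink to a point $t^*$ and satisfy $\Delta(r_n,t_n)<0$.

The vector $z^{r_n,t_n}$ lies in $X\setminus I$, so it fails a threat $(i,j_n,\alpha_n,\beta_n)\in F$. Since $M$ is finite, we may assume that $i$ does not depend on $n$. Both $\gamma(r_n)$ and $\gamma(t_n)$ meet this threat, which gives

$$\gamma_i(r_n)\le z_i^{r_n,t_n}<\alpha_n\le\gamma_i(t_n),\qquad \gamma_{j_n}(t_n)\le z_{j_n}^{r_n,t_n}<\beta_n\le\gamma_{j_n}(r_n).$$

Neither of these two coordinates of $z^{r_n,t_n}$ is at the upper end of its interval. Hence $y'_i<\alpha_n$ and $y'_{j_n}<\beta_n$.

If $j_n$ takes infinitely many values, apply lemma 5 with $\eta=y'_i-y_i$. Otherwise we may assume that $j_n=j$ for all $n$. Then $\alpha_n\to\gamma_i(t^*)$ and $\beta_n\to\gamma_j(t^*)$, so $\gamma(t^*)$ dominates $y$ through $\{i,j\}$. □

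We are now ready for the main result.

**Theorem 7** *Consider an assignment game with finitely many suppliers, at most countably many demanders and bounded rewards. Then*

1. *every frame contains a stable set, and*
2. *a set of imputations is a stable set if and only if it is a minimal frame.*

**Proof.** For $V\subset I$, let $F_V$ be the set of all threats of the form $(i,j,x_i,x_j)$ with $x\in V$. By lemma 1, $K(F_V)$ consists of the elements of $X$ that no element of $V$ dominates.

*Step 1: every frame contains a minimal frame.* Take a chain of frames $K(F_\lambda)$. Its intersection is $K(\bigcup_\lambda F_\lambda)\subset I$. The paths in $K(F_\lambda)$ form a nonempty closed subset of the compact space $X^{[0,v]}$, and these subsets are nested. So the intersection contains a path, and Zorn's lemma applies.

*Step 2: a minimal frame $V=K(F)$ satisfies $V\subset K(F_V)$.* Let $c=(i,j,x_i,x_j)\in F_V$, with $x\in V$. Every vector comparable to $x$ meets $c$. By lemma 4 there is a path in $V$ through $x$, so $K(F\cup\{c\})$ is a frame. By minimality it equals $V$. Thus every element of $V$ meets $c$.

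*Step 3: a minimal frame $V=K(F)$ is stable.* Let $\gamma$ be a path in $V$ and put $U=K(F_V)$. By step 2 and lemma 6 we have $V\subset U\subset I$, so lemma 4 applies to $U$ as well. We have to prove that $U=V$. Suppose that $y\in U\setminus V$.

Take a threat $(k,j,\alpha,\beta)\in F$ that $y$ fails, and a number $\tau$ with $y_k<\tau<\alpha$. Let $g$ be the greatest element of $\{x\in V:x_k\le\tau\}$. A path in $V$ through $g$ ends at $\gamma(v)$, and $\gamma_k(v)\ge\alpha$. It therefore has a point $x\succeq g$ with $x_k=\tau$, so $g_k=\tau$. Since $g$ meets the threat, $g_j\ge\beta>y_j$. Choose the threat and $\tau$ in such a way that the number of suppliers $i$ with $g_i>y_i$ is as large as possible.

Consider the points

$$z(t)=g\vee(y\wedge\gamma(t))\in U.$$

We have $z(0)=g$, whereas $z(v)=g\vee y\ne g$. Let $t_0<v$ be the largest $t$ with $z(t)=g$, and let $t_n$ decrease strictly to $t_0$. The point $z(t_n)$ lies strictly above $g$ and gives $\tau$ to supplier $k$, so it is not in $V$. It therefore fails a threat $(l,m_n,\alpha_n,\beta_n)\in F$, where we may assume that $l$ does not depend on $n$. We claim that, with $m=m_n$,

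$$\max\{g_l,y_l\}<\alpha_n\le\gamma_l(t_n),\qquad \max\{y_m,\gamma_m(t_n)\}<\beta_n\le g_m\le\gamma_m(t_0).\tag{$*$}$$

Indeed, $g_l\le z_l(t_n)<\alpha_n$ and $g$ meets the threat, so $g_m\ge\beta_n$. Now $z_m(t_n)<\beta_n$ gives $\max\{y_m,\gamma_m(t_n)\}<\beta_n$. As $\gamma(t_n)$ meets the threat, $\gamma_l(t_n)\ge\alpha_n$, and then $z_l(t_n)<\alpha_n$ gives $y_l<\alpha_n$. Finally, $y\wedge\gamma(t_0)\preceq g$ implies $g_m\le\max\{y_m,\gamma_m(t_0)\}$, while $g_m>y_m$. This proves $(*)$.

Letting $n\to\infty$ in $(*)$ we find $\gamma_l(t_0)\ge y_l$. Together with $y\wedge\gamma(t_0)\preceq g$ this gives $g_l\ge y_l$.

Suppose that $g_l=y_l$. By $(*)$, $y$ fails the threat $(l,m_1,\alpha_1,\beta_1)$. Take $\tau'\in(y_l,\alpha_1)$, and let $g'$ be the greatest element of $\{x\in V:x_l\le\tau'\}$. Then $g'\succeq g$ and $g'_l=\tau'>y_l$. So more suppliers are better off than in $y$ at $g'$ than at $g$, contrary to our choice. Hence $g_l>y_l$.

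If $m_n$ takes infinitely many values, lemma 5 with $\eta=g_l-y_l$ shows that an element of $V$ dominates $y$. Otherwise we may assume that $m_n=m$ for all $n$. Then $(*)$ gives $\beta_n\to g_m$. From $g_l+\beta_n<a_{lm}$ we obtain $g_l+g_m\le a_{lm}$, so $g$ dominates $y$. Both cases contradict $y\in U$. This completes step 3 and, with step 1, proves part 1.

*Step 4: a stable set $V$ is a minimal frame.* By definition $V=K(F_V)\cap I$, and $V\ne\emptyset$. Suppose that $y\in K(F_V)$ has $y(N)<v$. Take an imputation $y'$ that is strictly larger in every coordinate. It meets every threat that $y$ meets, so $y'\in V$. But $y'$ dominates $y$ through $N$, a contradiction. Thus $V=K(F_V)$, and lemma 4 applies.

Take the least element of $V$ and replace the payoffs of the suppliers by zero. No element of $V$ gives more to any demander, so the resulting vector lies in $K(F_V)=V\subset I$. Hence the least element gives nothing to $M$. Similarly, the greatest element gives nothing to $W$.

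Let $C$ be a maximal chain in $V$. It is compact and contains these two elements. If $C$ is not a path, then the compact set $\{x(M):x\in C\}$ has a gap in $[0,v]$. So there are $x\prec x'$ in $C$ with no element of $V$ strictly between them. Their midpoint $y$ is then dominated by some $z\in V$ through a pair $\{i,j\}$. Since $z$ dominates neither $x$ nor $x'$,

$$x_i\le y_i<z_i\le x'_i,\qquad x'_j\le y_j<z_j\le x_j.$$

But then $(z\vee x)\wedge x'\in V$ lies strictly between $x$ and $x'$. Therefore $C$ is a path, and $V$ is a frame.

By steps 1 and 3, $V$ contains a minimal frame $V'$, which is stable. An element of $V\setminus V'$ would be dominated by an element of $V'\subset V$. We conclude that $V=V'$. □

**Theorem 8** *Every assignment game with finitely many suppliers, at most countably many demanders and bounded rewards has a stable set. Moreover,*

1. *for each optimal plan there is a stable set in which every assigned pair divides its own reward and all other agents receive nothing;*
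2. *if there is no optimal plan, then every stable set contains an imputation that gives a positive amount to infinitely many demanders.*

**Proof.** Existence follows from lemma 3 and theorem 7. For part 1, use a constant sequence of plans in the proof of lemma 3. The resulting frame consists of the imputations described.

For part 2, let $V$ be a stable set, and suppose that its least element pays only a finite set $J$ of demanders. Then all elements of $V$ vanish on $W\setminus J$. The finite assignment game on $M\cup J$ has a nonempty core (Shapley and Shubik, 1972). Extend one of its core elements by zeros. No element of $V$ dominates the resulting vector, so its total is $v$ by lemma 6. Thus $w(M\cup J)=v$, and an optimal plan exists. □

For finite games, part 1 is the existence statement of Núñez and Rafels (2013).

## 4 A transportation game without a stable set

Splitting the agents of a transportation problem into agents of unit size produces an assignment game, which has a stable set by theorem 8. Sánchez-Soriano et al. (2000) turn optimal dual solutions of the split problem into core elements of the original game. In this section we show that no such return is possible for stable sets, even if only suppliers of size two have to be split.

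We construct a problem $T^*$ whose agents are grouped into eight *markets*, called

$$p,\ q,\ k,\ m,\ n,\ u_1,\ u_2,\ u_3.$$

The same letters will denote the prices in these markets. The index $a$ runs over $1,2,3$ and is read modulo 3. Consider the following fifteen inequalities.

$$\begin{array}{llll}
(\mathrm R1_a)& u_a\ge p \qquad\qquad & (\mathrm R6)& 2k\ge p+n\\
(\mathrm R2)& q\ge p & (\mathrm R7)& 2p\ge q+(m-4)\\
(\mathrm R3)& n\ge m & (\mathrm R8_a)& 2p\ge u_a+u_{a+1}\\
(\mathrm R4)& q\ge (k-2) & (\mathrm R9_a)& 2u_a\ge u_{a+1}+(m-5)\\
(\mathrm R5)& 2p\ge k & &
\end{array}$$

Each right-hand side has one or two *terms*. A term is a price minus a constant $c\in\{0,2,4,5\}$. The problem $T^*$ is defined as follows.

- Each inequality has its own supplier, located in the market named on the left. Its supply is the coefficient on the left.
- Each market has two further suppliers with supply one.
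- Each market has as many demanders as its total supply, all with demand one.
- The profit between a supplier and a demander of the same market is 8.
- For each term of an inequality, we select one demander in the market named in that term. The profit between the supplier of the inequality and this demander is $8-c$.
- All other profits are zero.

There are 31 suppliers and 40 demanders, and $v=320$. To obtain a semi-infinite problem, one may add countably many demanders with demand one and zero profits. The proofs below cover both versions.

A *price vector* specifies a price in $[0,8]$ for each market. We identify it with the imputation that, in a market with price $\pi$, gives $s_i\pi$ to supplier $i$ and $8-\pi$ to each demander. Let $f^0(\pi)$ be the price vector in which all prices equal $\pi$. It belongs to the core, since no unit yields more than 8.

**Lemma 9** *Every element of a stable set of $T^*$ is a price vector.*

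**Proof.** Let $y$ belong to a stable set. Consider a market with $D$ demanders, whose payoffs in $y$ are $\omega_1\le\dots\le\omega_D$. Every supplier $i$ in this market satisfies $y_i\ge s_i(8-\omega_{s_i})$. Otherwise we could choose $\pi$ with $y_i/s_i<\pi<8-\omega_{s_i}$, and $f^0(\pi)$ would dominate $y$ through $i$ and the $s_i$ lowest paid demanders of the market.

Let $E\ge2$ be the number of suppliers with supply one in the market. The market receives at least

$$E(8-\omega_1)+(D-E)(8-\omega_2)+\sum_{r=1}^D\omega_r=8D+(E-1)(\omega_2-\omega_1)+\sum_{r=2}^D(\omega_r-\omega_2).$$

The numbers $8D$ add up to $v$ over all markets. Hence, in each market, all $\omega_r$ are equal and $y_i=s_i(8-\omega_1)$ for every supplier $i$. Demanders outside the markets receive nothing. □

We can now describe domination between price vectors. A supplier and a demander of the same market cannot both gain. So, by lemma 1, $x$ dominates $y$ if and only if there are an inequality and a nonempty selection of its terms such that

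- the price on the left is higher in $x$ than in $y$,
- the price in each selected term is lower in $x$ than in $y$, and
- at $x$, the left-hand side is at most the sum of the selected terms.

If all terms are selected, we say that $x$ dominates $y$ *through that inequality*. Selecting one of two terms gives the *short forms*

$$2k\ge p,\quad 2k\ge n,\quad 2p\ge q,\quad 2p\ge m-4,\quad 2p\ge u_a,\quad 2u_a\ge u_{a+1},\quad 2u_a\ge m-5.$$

A price vector can be dominated by another one only through an inequality or a short form that it violates.

We will use three more families of price vectors.

| | $p=u_1=u_2=u_3$ | $q$ | $k$ | $m$ | $n$ | range |
|---|---|---|---|---|---|---|
| $f^1(\pi)$ | $\pi$ | $2\pi$ | $2\pi$ | $0$ | $\min\{3\pi,8\}$ | $0\le\pi\le4$ |
| $f^2(\pi)$ | $\pi$ | $\pi$ | $\pi+2$ | $\pi+4$ | $\pi+4$ | $2\le\pi\le4$ |
| $f^3(\pi)$ | $\pi$ | $\pi$ | $2\pi$ | $\pi+5$ | $\pi+5$ | $5/3\le\pi\le2$ |

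**Lemma 10** *Let $V$ be a stable set of $T^*$.*

1. *Every element of $V$ satisfies $q\ge p$, $n\ge m$, $2p\ge k$ and $\min\{u_a,u_{a+1}\}=p$ for all $a$.*
2. *If a price vector has $k=2p$, $q=p$ and $\min\{u_a,u_{a+1}\}=p$ for all $a$, then no element of $V$ dominates it through* (R6), (R7) *or any* (R8$_a$).
3. *All vectors $f^3(\pi)$ belong to $V$.*
4. *No element of $V$ has both $2<p<9/4$ and $m>27/4$.*

**Proof.** Substitution shows that $f^1(\pi)$ and $f^2(\pi)$ satisfy all inequalities and all short forms. By lemma 9, no element of $V$ dominates them, so they belong to $V$.

If a price vector violates (R1$_a$), (R2) or (R3), it is dominated by $f^0(\pi)$ with $\pi$ strictly between the two prices involved. If $p<\min\{u_a,u_{a+1}\}$, it is dominated in the same way through (R8$_a$). If $2p<k$, it is dominated through (R5) by $f^1(\pi)$ with $p<\pi<k/2$. This proves part 1.

For a vector as in part 2, a dominating vector would have $k>2p$ in the case of (R6), $p>q$ in the case of (R7), and $p>\min\{u_a,u_{a+1}\}$ in the case of (R8$_a$). Part 1 excludes all of these.

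The vector $f^3(\pi)$ satisfies all short forms, and all inequalities other than (R6) and (R7). So part 3 follows from part 2.

Finally, suppose that $y\in V$ has $2<p<9/4$ and $m>27/4$. Then $m-4>p$ and $n\ge m>3p$. If $q>p$, then $f^2(\pi)$ with $\pi$ slightly above $p$ dominates $y$ through (R7). So $q=p$. If $k>p+2$, then $f^2(\pi)$ with $\pi$ slightly above $p$ dominates $y$ through (R4). So $k\le p+2<2p$. But now $f^1(\pi)$ with $k/2<\pi<p$ dominates $y$ through (R6), a contradiction. □

Part 4 is the purpose of the markets $q$, $k$ and $n$. When $m$ is close to 7, the price $p$ can equal 2 but cannot be slightly larger. This allows the three inequalities (R9$_a$) to produce an odd cycle of infinite domination chains, the obstruction found by Lucas (1969).

**Theorem 11** *The transportation game of $T^*$ has no stable set. Thus there are finite and semi-infinite transportation games without a stable set in which all demands equal one, all supplies are at most two and all profits are integers between 0 and 8.*

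**Proof.** Suppose that $V$ is a stable set. Call $x\in V$ a *witness* for $a$ if its prices satisfy

$$u_{a+1}\le2<u_a\qquad\text{and}\qquad m\ge2u_a-u_{a+1}+5.$$

Every witness has $m>7$. Call $a$ *active* if it has witnesses with $m$ arbitrarily close to 7. We show that $a+1$ is active if and only if $a$ is not. This is impossible on a cycle of length three.

First, let $a$ be active, and suppose that $y$ is a witness for $a+1$. At $y$ we have $p\le u_{a+2}\le2<u_{a+1}$, so $u_a=p\le2$ by lemma 10.1. Any witness for $a$ with a smaller value of $m$ dominates $y$ through (R9$_a$). This contradicts $y\in V$, so $a+1$ is not active.

Next, let $a$ be inactive. Take any $h\in(0,1/8)$ so small that no witness for $a$ has $m<7+2h$. Let $y$ be the price vector with

$$p=q=u_a=u_{a+2}=2,\qquad u_{a+1}=2+h,\qquad k=4,\qquad m=n=7+2h.$$

It satisfies (R1)–(R5), (R9$_{a+1}$) and all short forms, and lemma 10.2 applies to it. So an element $x\in V$ could dominate $y$ only through (R9$_a$) or (R9$_{a+2}$). In the next two paragraphs all prices are those of $x$.

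If $x$ dominates $y$ through (R9$_a$), then

$$u_a>2,\qquad u_{a+1}<2+h,\qquad 7-h<2u_a-u_{a+1}+5\le m<7+2h.$$

By the choice of $h$, $x$ is not a witness for $a$, so $u_{a+1}>2$. Hence $p=\min\{u_a,u_{a+1}\}$ lies strictly between $2$ and $2+h$. This contradicts lemma 10.4.

If $x$ dominates $y$ through (R9$_{a+2}$), then

$$u_a<2<u_{a+2},\qquad 7<2u_{a+2}-u_a+5\le m<7+2h.$$

It follows that $u_a>2-2h>5/3$, and lemma 10.1 gives $u_{a+1}=p=u_a$. Take $\pi$ with $p<\pi<2$. Then $f^3(\pi)\in V$ dominates $x$ through (R9$_{a+1}$), again a contradiction.

We conclude that $y\in V$. It is a witness for $a+1$, and $h$ can be arbitrarily small. So $a+1$ is active. □

## 5 Final remark

The definitions of section 3 also make sense when both sides of the market are countably infinite and $v$ is finite. The following example shows that theorem 7.1 and theorem 8.1 fail in that setting.

**Example 12** For $n\ge1$, take suppliers $A_n,B_n$ and demanders $C_n,D_n$, and put $r_n=8^{-n}$. The nonzero rewards are

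- $r_n$ for the pairs $(A_n,C_n)$ and $(B_n,D_n)$,
- $r_n/2$ for the pairs $(A_n,C_{n+1})$ and $(B_{n+1},D_n)$,
- $r_n/4$ for the pair $(A_n,D_n)$.

The pairs of the first kind form an optimal plan, because giving $r_n/2$ to each agent with index $n$ covers every reward and has the same total. The rewards are summable, so by compactness every coalition has an optimal plan. As in lemma 1, it is therefore enough to consider domination through pairs.

Let $Z$ be the frame of imputations in which each pair of the first kind divides its own reward. An element of $Z$ is given by the payoffs $\alpha_n$ of $A_n$ and $\delta_n$ of $D_n$. Within $Z$, it can be dominated through $(A_k,C_{k+1})$ only if $\alpha_k<r_k$ and $\alpha_{k+1}>0$. The same holds for $(B_{k+1},D_k)$ and $\delta$.

Suppose that $V\subset Z$ is a stable set, and write $e(n,\theta)=(r_1,\dots,r_{n-1},\theta,0,0,\dots)$. The point with $\alpha=e(n,3r_n/8)$ and $\delta=(r_1,r_2,\dots)$ is undominated within $Z$, so it lies in $V$. It dominates every point of $Z$ with $\alpha_n<3r_n/8$ and $\alpha_{n+1}>0$. Hence, in $V$, the inequality $\alpha_n<3r_n/8$ implies $\alpha_k=0$ for all $k>n$. The same is true for $\delta$.

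The point $\alpha=\delta=0$ either lies in $V$ or is dominated by an element of $V$ through some pair $(A_n,D_n)$. In both cases some $x\in V$ has $\alpha_n+\delta_n\le r_n/4$ for some $n$, and so $\alpha_k=\delta_k=0$ for all $k>n$. No element of $V$ can dominate anything through a pair $(A_k,D_k)$ with $k>n$, since it would then dominate $x$. Consequently the point $\alpha=\delta=e(n+1,r_{n+1}/8)$ lies in $V$. But this point dominates $x$ through $(A_{n+1},D_{n+1})$. Thus $Z$ contains no stable set.

The example does not exclude stable sets with payments to third parties. We leave open whether every assignment game with two countably infinite sides and a finite value has some stable set.
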